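# Measuring the Algorithmic Convergence of Randomized Ensembles: A Short Proof of the Bootstrap Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far is the mean-squared error of a random forest from that of an infinite forest grown on the same data? Lopes, Wu and Lee (2019) proposed a bootstrap upper bound for this gap and proved a non-asymptotic guarantee for its coverage probability. We give a short proof of their theorem in which the only non-elementary tool is the classical Berry–Esseen inequality. Convexity reduces the problem to bootstrapping a scalar mean, and the remainder terms are handled together by cutting the ensemble in half. The argument also strengthens the theorem: it needs fewer moments, has explicit constants, and bounds the loss of coverage by a quantity of order $t^{-1/2}+B^{-1}$, for $t$ ensemble members and $B$ bootstrap samples.

*MSC subject classifications:* Primary 62F40; secondary 60F05, 68W20.

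*Keywords:* random forests, bagging, bootstrap, Berry–Esseen inequality.

## 1. Introduction

Bagging and random forests predict by averaging many randomly generated regression functions (Breiman, 1996, 2001). Since only finitely many functions can be generated, the prediction error remains random even after the training data are fixed. Lopes, Wu and Lee (2019), referred to below as LWL, showed that this randomness can be measured from one run of the algorithm, by resampling the members of the ensemble.

Our aim is to give a simpler proof of their main theorem. We begin by recalling its setting.

### 1.1. Background and setup

Let $\mathcal D$ be a training set in $\mathcal X\times\mathbb R$, and let $\nu$ be the distribution of an independent test point $(X,Y)$.

**Randomized regression ensembles.** We consider functions of the form
$$
T_i(x)=\varphi(x;\mathcal D,\xi_i),\qquad i=1,\dots,t, \tag{1.1}
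$$
where $\varphi$ is a fixed jointly measurable map, and the entries of $\boldsymbol\xi_t=(\xi_1,\dots,\xi_t)$ are i.i.d. and independent of $\mathcal D$. Both bagging and random forests have this form. The ensemble predicts with $\bar T_t=\frac1t\sum_{i=1}^tT_i$, and its infinite counterpart predicts with $\vartheta(x)=\mathbb E[T_1(x)\mid\mathcal D]$.

**Algorithmic convergence.** The mean-squared error of a function $f$ is
$$
\psi(f)=\int (y-f(x))^2\,d\nu(x,y).
$$
Put $\mathrm{MSE}_t=\psi(\bar T_t)$ and $\mathrm{mse}_\infty=\psi(\vartheta)$. The problem is to find an upper bound on $\mathrm{MSE}_t-\mathrm{mse}_\infty$ that holds with probability about $1-\alpha$, given $\mathcal D$.

### 1.2. Related work and contributions

The bootstrap approach to this problem was developed for classification by Lopes (2019), and for regression by LWL. The only earlier proof of the regression theorem that we know of is the original one. It writes the gap and its bootstrap version as linear terms plus quadratic remainders, and applies the Berry–Esseen inequality to both linear terms. The remainders and the bootstrap moments are controlled with a Banach-space Rosenthal inequality of Talagrand (1989), and the Monte Carlo error with the Dvoretzky–Kiefer–Wolfowitz inequality. This takes one proposition, seven lemmas and three background lemmas. We keep from that proof the expansion of the gap and the use of Berry–Esseen for both sums. (For the bootstrap of a mean, the latter goes back to Singh, 1981.)

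Several other ideas used here have known sources.

- Evaluating the bootstrap distribution function at the statistic is the prepivoting of Beran (1987).
- Our treatment of finite $B$ is the order-statistic argument of Hall (1986). Paul and Kuchibhotla (2026) give general finite-sample versions of it.
- Chen and Shao (2007) used Stein's method to bound the probability that a sum falls in an interval of random length. Pinelis and Molzon (2016) applied that method to remainders dominated by the squared norm of a vector mean. Our Lemma B.2 is a bound of this kind, which we prove directly.
- Setting aside a block of summands to provide smoothing is a classical device in Fourier-analytic work on $U$-statistics (e.g. Callaert and Janssen, 1978).

Finite-sample bootstrap bounds for smooth functions of means in $\mathbb R^d$ are also given by Lam and Liu (2023), under sub-Gaussian and bounded-density assumptions that are not imposed here.

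**Contributions.** Two observations account for most of the simplification. First, we expand the bootstrap error around $\vartheta$ instead of $\bar T_t$. Its quadratic term then has a favorable sign and can be dropped, and its linear term is an ordinary resampled mean of i.i.d. scalars. Second, the squared norm of a sum is at most four times the larger of the squared norms of its two halves. Conditioning on one half makes the corresponding remainder constant, while the other half is still nearly Gaussian. As a result, only the *expectation* of the remainder is needed, and no high-moment inequality enters.

**Outline.** Section 2 defines the bootstrap estimate, and Section 3 states the results. The proofs are in the appendices that follow the references.

## 2. Methodology

Draw $T_1^*,\dots,T_t^*$ with replacement from $T_1,\dots,T_t$, and let $\bar T_t^*$ be their average. A bootstrap sample of the gap is
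$$
\psi(\bar T_t^*)-\psi(\bar T_t). \tag{2.1}
$$
Generate $B$ such samples, independently given $(\mathcal D,\boldsymbol\xi_t)$. For $\alpha\in(0,1)$, the estimate $\hat q_{1-\alpha}(t)$ is their empirical $(1-\alpha)$-quantile, that is, the $m$-th smallest of them, where
$$
m=\lceil(1-\alpha)B\rceil .
$$
In applications, $\psi$ is estimated from hold-out or out-of-bag data. The theorem of LWL concerns the exact functional $\psi$, and so does ours.

## 3. Main result

We first state the bound that the proof produces, and then the theorem of LWL as a corollary.

**Notation.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L_2}$ be the inner product and norm of $L_2(\nu)$, and let $y$ denote the function $(x,y)\mapsto y$. Following LWL, define
$$
\zeta=2\langle\vartheta-y,\,T_1-\vartheta\rangle,\qquad \sigma(\mathcal D)=\sqrt{\operatorname{var}(\zeta\mid\mathcal D)},
$$
$$
\beta_k(\mathcal D)=\max\Big\{\mathbb E\big[\|T_1-y\|_{L_2}^{2k}\,\big|\,\mathcal D\big]^{1/k},\ \mathbb E\big[\|T_1-\vartheta\|_{L_2}^{2k}\,\big|\,\mathcal D\big]^{1/k}\Big\}.
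$$
Our bound depends on the ensemble through the scale-invariant quantity
$$
K(\mathcal D)=\frac{\mathbb E[\zeta^6\mid\mathcal D]^{1/2}}{\sigma(\mathcal D)^3}+\frac{\mathbb E\big[\|T_1-\vartheta\|_{L_2}^2\mid\mathcal D\big]}{\sigma(\mathcal D)}.
$$
As in LWL, division by $\sigma(\mathcal D)=0$ gives $\infty$, so the bounds below hold trivially in that case.

**Assumptions.**

**A1.** The functions $T_1,\dots,T_t$ have the form (1.1).

**A2.** Both $\beta_1(\mathcal D)$ and $\mathbb E[\zeta^6\mid\mathcal D]$ are finite.

**Theorem 3.1.** *Under* **A1** *and* **A2**, *for all $t,B\ge1$ and $\alpha\in(0,1)$,*
$$
\mathbb P\Big(\mathrm{MSE}_t-\mathrm{mse}_\infty\le\hat q_{1-\alpha}(t)\,\Big|\,\mathcal D\Big)\ \ge\ \frac{\lceil(1-\alpha)B\rceil}{B+1}-\frac{166\,K(\mathcal D)}{\sqrt t}. \tag{3.1}
$$

**Corollary 3.2** (LWL, Theorem 3.1)**.** *Assume* **A1**, *let $B\ge2$, and let $k\ge2$ be an integer with $\beta_{3k}(\mathcal D)<\infty$. Put*
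$$
\delta_{t,k,B}(\mathcal D)=\frac{k^2}{\sqrt t}\Big(\frac{\beta_{3k}(\mathcal D)}{\sigma(\mathcal D)}\Big)^3+e^{-k/2}+\sqrt{\frac{\log B}{B}}.
$$
*Then, with the absolute constant $c_0=500$,*
$$
\mathbb P\Big(\mathrm{MSE}_t-\mathrm{mse}_\infty\le\hat q_{1-\alpha}(t)\,\Big|\,\mathcal D\Big)\ \ge\ 1-\alpha-c_0\,\delta_{t,k,B}(\mathcal D). \tag{3.2}
$$

**Remarks.** When $\beta_k(\mathcal D)$ is bounded in $k$, LWL take $k$ of order $\log t$ in (3.2), which gives an error of order $(\log t)^2/\sqrt t+\sqrt{\log(B)/B}$. Theorem 3.1 gives the order $1/\sqrt t+1/B$ under **A2** alone. The original proof passes through a two-sided bound on the Kolmogorov distance between the true and bootstrap distributions. That intermediate bound is not part of the theorem, and we neither use nor reprove it.

The condition $B\ge2$ is implicit in LWL, whose proof absorbs a term $2/B^2$ into $\delta_{t,k,B}(\mathcal D)$. It cannot be removed. To see this, let $Y=0$ and let each $T_i$ be a constant function, equal to $0$ or $1$ with equal probability. Then $\sigma(\mathcal D)=1/2$ and $\beta_k(\mathcal D)\le1$ for every $k$. The gap is $\bar T_t^2-1/4$, and a bootstrap sample is $(\bar T_t^*)^2-\bar T_t^2$, where $t\bar T_t^*$ is conditionally $\mathrm{Binomial}(t,\bar T_t)$. Since $\bar T_t\to1/2$ almost surely, the normal approximation to the binomial shows that the gap and its $B$ bootstrap samples, multiplied by $\sqrt t$, converge jointly to $B+1$ independent $N(0,1/4)$ variables. The coverage therefore tends to $m/(B+1)$, so the leading term of (3.1) is exact. For $B=1$ this limit is $1/2$, and (3.2) fails for $\alpha=1/10$ and any fixed $c_0$ if first $k$ and then $t$ are taken large.

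---

# Supplementary Material

**Outline of proofs.** Appendix A derives the theorem and its corollary from two lemmas, which are proved in Appendix B. Appendix C states the Berry–Esseen inequality.

**Notation and conventions.** Everything is conditional on $\mathcal D$, which we drop from the notation. We may assume $\sigma>0$. Multiplying the labels and the functions $T_i$ by $\sigma^{-1/2}$ changes neither side of (3.1) or (3.2), so we take $\sigma=1$. Write $\Phi$ for the standard normal distribution function, and put
$$
\varepsilon=K/\sqrt t,\qquad \Delta=\psi(\bar T_t)-\psi(\vartheta),\qquad \Delta^*=\psi(\bar T_t^*)-\psi(\bar T_t).
$$
Next, define
$$
\zeta_i=2\langle\vartheta-y,\,T_i-\vartheta\rangle,\qquad W_i=\big(T_i-\vartheta,\ \zeta_i,\ \zeta_i^2-1\big),
$$
where $W_i$ lies in the Hilbert space $L_2(\nu)\oplus\mathbb R^2$, with norm $\|\cdot\|$. The $W_i$ are i.i.d., and they are centered by Fubini's theorem and the normalization $\sigma=1$. Let
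$$
\bar\zeta=\frac1t\sum_{i=1}^t\zeta_i,\qquad w=\Big\|\frac1t\sum_{i=1}^tW_i\Big\|,\qquad S=\sqrt t\,(\bar\zeta+6w^2).
$$
Since $\mathbb E\zeta^2=1$, the Jensen and Cauchy–Schwarz inequalities show that $1$, $\mathbb E|\zeta|^3$ and $\mathbb E\zeta^4=\mathbb E[\zeta\cdot\zeta^3]$ are all at most $(\mathbb E\zeta^6)^{1/2}$, which is at most $K$. It follows that
$$
\mathbb E\|W_1\|^2=\mathbb E\|T_1-\vartheta\|_{L_2}^2+\mathbb E\zeta^4\le K.
$$
Cross terms have mean zero, so for every $I\subset\{1,\dots,t\}$,
$$
\mathbb E\Big\|\sum_{i\in I}W_i\Big\|^2\le K|I|. \tag{A.0}
$$

## Appendix A: High-level proof of Theorem 3.1

Let
$$
p=\mathbb P(\Delta^*<\Delta\mid\boldsymbol\xi_t).
$$
The event $\{\hat q_{1-\alpha}(t)<\Delta\}$ occurs exactly when at least $m$ of the bootstrap samples are strictly below $\Delta$. Given $\boldsymbol\xi_t$, the number of such samples is $\mathrm{Binomial}(B,p)$.

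Now take $B$ i.i.d. uniform variables on $(0,1)$, independent of $\boldsymbol\xi_t$, and let $Q$ be the $m$-th smallest, so that $\mathbb EQ=m/(B+1)$. The number of these variables below $p$ has the same conditional binomial law. Conditioning on $Q$ and using Proposition A.1 below, we get
$$
\mathbb P\big(\hat q_{1-\alpha}(t)<\Delta\big)=\mathbb P(p>Q)\le 1-\frac m{B+1}+166\,\varepsilon .
$$
This is (3.1). $\square$

**Proposition A.1.** *Under the conditions of Theorem 3.1, every $u\in(0,1)$ satisfies*
$$
\mathbb P(p>u)\le1-u+166\,\varepsilon.
$$

*Proof.* Consider the event
$$
\mathcal E=\Big\{w\le\tfrac12\ \text{ and }\ \tfrac1t\textstyle\sum_{i=1}^t|\zeta_i|^3\le2K\Big\}.
$$
We have $\mathbb Ew^2\le K/t$ by (A.0), and $|\zeta|^3$ has mean at most $K$ and variance at most $K^2$. Chebyshev's inequality therefore gives $\mathbb P(\mathcal E^c)\le4K/t+1/t\le5\varepsilon$.

The claim is trivial if $u\le128\varepsilon$. Otherwise, put $s=\Phi^{-1}(u-128\varepsilon)$. By Lemma B.1, if $\mathcal E$ holds and $p>u$, then $S>s$. Hence Lemma B.2 yields
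$$
\mathbb P(p>u)\le5\varepsilon+\mathbb P(S>s)\le5\varepsilon+(1-u+128\varepsilon)+33\varepsilon.\qquad\square
$$

**Proof of Corollary 3.2.** Write $\beta=\beta_{3k}$. By Jensen's inequality, $\|\vartheta-y\|_{L_2}^2\le\beta_1\le\beta_3\le\beta$, and so $|\zeta|\le2\sqrt\beta\,\|T_1-\vartheta\|_{L_2}$. Taking moments gives $(\mathbb E\zeta^6)^{1/2}\le8\beta^3$ and $1=\mathbb E\zeta^2\le4\beta^2$. Thus **A2** holds, and
$$
K\le8\beta^3+\beta\le12\beta^3\le3k^2\beta^3 .
$$
Also, $B\log B\ge1$ for $B\ge2$, so
$$
\frac m{B+1}\ \ge\ 1-\alpha-\frac1B\ \ge\ 1-\alpha-\sqrt{\frac{\log B}B}.
$$
Substituting these two bounds into (3.1) gives (3.2). $\square$

## Appendix B: Primary lemmas

The first lemma deals with the resampling, and the second with the randomness of the ensemble.

**Lemma B.1.** *Under the conditions of Theorem 3.1, the bound $p\le\Phi(S)+128\,\varepsilon$ holds on $\mathcal E$.*

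*Proof.* Expanding the square gives
$$
\psi(f)-\psi(\vartheta)=2\langle\vartheta-y,\,f-\vartheta\rangle+\|f-\vartheta\|_{L_2}^2 .
$$
Taking $f=\bar T_t$ and then $f=\bar T_t^*$, we obtain
$$
\Delta\le\bar\zeta+w^2\qquad\text{and}\qquad\Delta^*+\Delta\ge\bar\zeta^*,
$$
where $\bar\zeta^*=2\langle\vartheta-y,\bar T_t^*-\vartheta\rangle$ is the mean of $t$ draws with replacement from $\zeta_1,\dots,\zeta_t$. Thus $\Delta^*<\Delta$ forces $\bar\zeta^*<2\Delta$, and consequently
$$
p\le\mathbb P\big(\bar\zeta^*-\bar\zeta\le\bar\zeta+2w^2\,\big|\,\boldsymbol\xi_t\big). \tag{B.1}
$$

Suppose now that $\mathcal E$ holds. Given $\boldsymbol\xi_t$, a single draw has mean $\bar\zeta$, and its variance $\hat\sigma^2$ satisfies
$$
|\hat\sigma^2-1|=\Big|\frac1t\sum_{i=1}^t(\zeta_i^2-1)-\bar\zeta^2\Big|\le w+w^2\le\frac32w\le\frac34 .
$$
Therefore $\hat\sigma\ge1/2$, and
$$
\Big|\frac1{\hat\sigma}-1\Big|=\frac{|\hat\sigma^2-1|}{\hat\sigma(1+\hat\sigma)}\le2w .
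$$
Since $|\bar\zeta|\le w$, it follows that
$$
\frac{\sqrt t\,(\bar\zeta+2w^2)}{\hat\sigma}\le\sqrt t\,(\bar\zeta+2w^2+4w^2)=S.
$$
The third absolute central moment of a draw is
$$
\frac1t\sum_{i=1}^t|\zeta_i-\bar\zeta|^3\le\frac8t\sum_{i=1}^t|\zeta_i|^3\le16K,
$$
by the Minkowski and Jensen inequalities. Applying Lemma C.1 to the conditional probability in (B.1), we conclude that
$$
p\le\Phi(S)+\frac{16K}{\hat\sigma^3\sqrt t}\le\Phi(S)+128\,\varepsilon.\qquad\square
$$

**Lemma B.2.** *Under the conditions of Theorem 3.1, every $s\in\mathbb R$ satisfies*
$$
\mathbb P(S>s)\le1-\Phi(s)+33\,\varepsilon.
$$

*Proof.* If $t=1$, then $\varepsilon\ge1$ and there is nothing to prove. Otherwise, partition $\{1,\dots,t\}$ into sets $I_1$ and $I_2$ of sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$, both of which are at least $t/3$. For $j=1,2$, put
$$
Z_j=\frac1{\sqrt t}\sum_{i\in I_j}\zeta_i,\qquad R_j=\frac{24}{t^{3/2}}\Big\|\sum_{i\in I_j}W_i\Big\|^2,
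$$
and let $Z=Z_1+Z_2$. The triangle inequality gives $6\sqrt t\,w^2\le\max(R_1,R_2)$, so $S\le Z+\max(R_1,R_2)$. Hence
$$
\mathbb P(S>s)\le\mathbb P(Z>s)+\sum_{j=1}^2\mathbb P(s-R_j<Z\le s). \tag{B.2}
$$
By Lemma C.1, the first term on the right is at most $1-\Phi(s)+\varepsilon$.

Each $Z_j$ has variance at least $1/3$, and a normal density with such a variance is bounded by $1$. So for any fixed $a\in\mathbb R$ and $r\ge0$, Lemma C.1 also gives
$$
\mathbb P(a-r<Z_j\le a)\le r+\frac{2K}{\sqrt{t/3}}\le r+4\varepsilon. \tag{B.3}
$$
The pair $(Z_1,R_1)$ is independent of $Z_2$. We may therefore condition on this pair and apply (B.3) to $Z_2$, with $a=s-Z_1$ and $r=R_1$. This yields
$$
\mathbb P(s-R_1<Z\le s)\le\mathbb ER_1+4\varepsilon,
$$
and the same holds with the two halves exchanged. Finally, $\mathbb ER_1+\mathbb ER_2\le24\varepsilon$ by (A.0). The right side of (B.2) is thus at most $1-\Phi(s)+(1+24+8)\varepsilon$. $\square$

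## Appendix C: Background results

We use the Berry–Esseen inequality with constant $1$. This value is admissible because van Beek (1972) proved the inequality with constant $0.7975$.

**Lemma C.1.** *If $V_1,\dots,V_n$ are i.i.d. real random variables with mean zero, variance $\tau^2>0$ and a finite third absolute moment, then*
$$
\sup_{s\in\mathbb R}\bigg|\,\mathbb P\Big(\frac{V_1+\dots+V_n}{\tau\sqrt n}\le s\Big)-\Phi(s)\bigg|\le\frac{\mathbb E|V_1|^3}{\tau^3\sqrt n}.
$$
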